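\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\sloppy

\title{Binary Measurement Matrices of Large Girth with Fewer Rows than Gallager's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The girth of a binary measurement matrix is easy to compute, and it certifies recovery by basis pursuit.
Liu and Xia asked for the least number $m$ of rows of a binary matrix with $n$ columns, column weight $\gamma$ and girth $g$.
For fixed $\gamma\geq3$ and large $g$, the best known exponent has been the greedy one, $m=O(n^{1-2/(g-2)})$, which goes back to Gallager.
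In this paper, we construct explicit matrices with $m=O(n^{1-9/(4g)})$.
This saves a power of $n$ for every $\gamma\geq3$ and every even $g\geq20$.
Equivalently, for every uniformity and every $h\geq10$, we obtain hypergraphs of girth at least $h$ with polynomially more edges than the probabilistic method gives.
For fixed row and column weights, including the classical pair $(3,6)$, the saving is exponential in $g$.
The matrices come from the factorizations of $z^{-1}+1+z$ in a skew polynomial ring, and the proofs are elementary.
\end{abstract}

\section{Introduction}\label{intro}
In compressed sensing, a signal $\mathbf{x}\in\mathbb{R}^n$ with at most $k$ nonzero entries is to be recovered from $\mathbf{y}=H\mathbf{x}$, where $H$ has only $m\ll n$ rows.
The standard decoder is \emph{basis pursuit},
\begin{equation}\label{bp}
  \min \|\mathbf{x}\|_1\quad s.t.\quad H\mathbf{x}=\mathbf{y}.
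\end{equation}
The usual conditions for its success are hard to verify.
For binary matrices, the link with LDPC codes \cite{dsv,ktdh} supplies one that is easy, namely a large \emph{girth} of the Tanner graph.
Liu and Xia \cite{lx} proved that column weight $\gamma\geq3$ and girth $g$ guarantee recovery for $k$ up to about $(\gamma-1)^{g/4}$.
They ended by asking what this costs: given $n$, $\gamma$ and $g$, how small can $m$ be?

Write $m(n,\gamma,g)$ for the minimum. For fixed $\gamma$ and $g$,
\begin{equation}\label{known}
  \Omega\big(n^{1-1/\lfloor (g+2)/4\rfloor}\big)\leq m(n,\gamma,g)\leq O\big(n^{1-2/(g-2)}\big).
\end{equation}
The left side is the Moore bound \cite{hoory}.
Lotfi and Vidyasagar \cite{lv} showed that girth six is the most economical choice when $\gamma$ may grow with $k$.
When $\gamma$ is fixed, as in LDPC matrices, $g$ has to grow.
The right side of (\ref{known}) comes from greedy or random constructions, which go back to Gallager \cite[App.~C]{gal}.
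If the row weight $\rho$ is fixed too, they give
\begin{equation}\label{greedy}
  m=O\big(((\gamma-1)(\rho-1))^{g/2}\big).
\end{equation}
Progressive edge growth \cite{peg} has a guarantee of the same order.
Ellis and Linial \cite{el} state (\ref{greedy}) for regular hypergraphs and report that they could not improve it.

Algebraic constructions do better in special cases.
The graphs of Lubotzky, Phillips and Sarnak \cite{lps}, Margulis \cite{mar}, Morgenstern \cite{mor}, and Lazebnik, Ustimenko and Woldar \cite{luw} improve (\ref{known}) for $\gamma=2$.
Biregular versions of such graphs \cite{flsuw} have about $(\rho-1)^{3g/4}$ nodes or more, so they improve (\ref{greedy}) only if $\rho-1<(\gamma-1)^2$.
For $8\leq g\leq16$ one can use progression-free sets \cite{rs}, polarities \cite{lazv} or generalized polygons.
For $\gamma\geq3$ and $g\geq20$, to our knowledge, the upper bound in (\ref{known}) has been improved only by logarithmic factors \cite{st}.
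See \cite{sv} for the corresponding Tur\'an problem on hypergraphs.

In this paper, we improve the exponent in all of these remaining cases.
Our main result is that, for every $\gamma\geq2$, every even $g\geq8$ and all large $n$,
\begin{equation}\label{headline}
  m(n,\gamma,g)\leq 22\,\gamma\, n^{1-9/(4g)}.
\end{equation}
We also lower the base of the exponential in (\ref{greedy}) whenever $\gamma\geq3$ and $\rho-1\geq(\gamma-1)^2$, except for $(\gamma,\rho)=(3,10)$.
By \cite{lx}, each of our matrices carries a recovery guarantee.

The overall plan is that of \cite{lps,mar}: fold a tree by a congruence, and show that short words cannot satisfy the congruence.
Our tree is the Bruhat--Tits tree of a unitary group in three variables \cite{tits}.
Its arithmetic quotients have been studied as Ramanujan bigraphs \cite{bc,efmp}, and cyclic algebras over function fields were used to build Ramanujan complexes in \cite{cs,lsv}.
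The proofs below use none of this theory.
The gain has three sources. The degrees $q+1$ and $q^3+1$ of the tree are very unequal, unitarity makes a congruence at $z=0$ hold also at $z=\infty$, and a determinant identity removes one ninth of the coordinates of the quotient.

\section{Notations and Preliminaries}\label{prelim}
The Tanner graph of a binary matrix has a check node for each row, a variable node for each column, and an edge for each entry $1$.
The matrix is \emph{$(\gamma,\rho)$-regular} if all columns have weight $\gamma$ and all rows have weight $\rho$.

\begin{Definition}
$m(n,\gamma,g)$ is the least number of rows of a binary matrix with $n$ columns, uniform column weight $\gamma$ and girth at least $g$.
\end{Definition}

The next result turns girth into a recovery guarantee.

\begin{Proposition}\label{liuxia}
\cite[Th.~1, Th.~3]{lx}
Let $H$ be a binary matrix with uniform column weight $\gamma\geq2$ and girth at least $g\geq6$.
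Put $C_0\triangleq2\sum_{i=0}^{\lfloor(g-2)/4\rfloor}(\gamma-1)^i$.
For every $\mathbf{x}$ and every set $K$ of $k<C_0/2$ positions, with complement $\bar K$, the output $\hat{\mathbf{x}}$ of (\ref{bp}) satisfies
\[
  \|\mathbf{x}-\hat{\mathbf{x}}\|_1\leq\frac{2C_0}{C_0-2k}\,\|\mathbf{x}_{\bar K}\|_1 .
\]
\end{Proposition}

\emph{Fields.}
Fix a prime power $q$ and let $E\triangleq\F_{q^6}$.
For $a\in E$, put $\sigma(a)\triangleq a^{q^2}$ and $\bar a\triangleq a^{q^3}$.
These commuting automorphisms have orders $3$ and $2$, and their fixed fields are $F\triangleq\F_{q^2}$ and $E_0\triangleq\F_{q^3}$.
Let $\Tr$ and $N$ be the trace and norm from $E$ to $F$, and define
\begin{gather*}
  U\triangleq\{a\in E: a\bar a=1\},\qquad U_0\triangleq U\cap F,\\
  V\triangleq\{u\in E_0:\Tr u=0\}.
\end{gather*}
Then $|U|=q^3+1$, $|U_0|=q+1$, and $V$ has dimension $2$ over $\F_q$.
We regard $E$ as a $3$-dimensional space over $F$ with the nondegenerate Hermitian form $\langle u,v\rangle\triangleq\Tr(\bar uv)$.

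\emph{Skew polynomials.}
Let $R$ be the ring of polynomials $\sum_ia_iz^i$ over $E$ with the rule $za=\sigma(a)z$.
It has no zero divisors, and $F[z^3]$ is central.
Put $\Delta\triangleq1-z^3$.
Inverting central elements gives the rings
\[
  R\;\subset\;R'\triangleq R[\Delta^{-1}]\;\subset\;D\triangleq R[z^{-3},\Delta^{-1}].
\]
For a nonzero polynomial $f$, let $\ord f$ and $\deg f$ be its lowest and highest exponents.
Both are additive on products, so they extend to nonzero elements of $D$.
The constant term $f\mapsto f(0)$ extends to a ring homomorphism $R'\to E$.

The rule $(az^i)^*\triangleq z^{-i}\bar a$ defines an additive involution with $(ff')^*=f'^*f^*$.
It extends to $D$, since $\Delta^*=-z^{-3}\Delta$, and
\begin{equation}\label{flip}
  \deg f=-\ord f^*\qquad(0\neq f\in D).
\end{equation}

\emph{Two representations.}
For $\theta\in U$, let $\pi_\theta$ be the action of $R[z^{-3}]$ on $E$ in which $a\in E$ acts by multiplication and $z$ acts by $v\mapsto\theta\sigma(v)$.
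The adjoint of the first map is multiplication by $\bar a$, and the second map is unitary.
Hence $\pi_\theta(f^*)$ is the adjoint of $\pi_\theta(f)$.
The element $z^3$ acts as the scalar $N(\theta)$.
Since $1,\sigma,\sigma^2$ are linearly independent over $E$, the kernel of $\pi_\theta$ in $R$ is $(z^3-N(\theta))R$.
If $N(\theta)\neq1$, then $\pi_\theta$ extends to $D$.

Let $Y$ be a commuting variable. The assignments
\[
  M(a)\triangleq\diag(a,\sigma a,\sigma^2a),\qquad
  M(z)\triangleq Y\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}
\]
define a homomorphism from $R'$ to the $3\times3$ matrices over $E[[Y]]$.
At $Y=1$, the matrix $M(a+b\theta z)$ represents $\pi_\theta(a+bz)$ after scalars are extended from $F$ to $E$. Therefore
\begin{equation}\label{dets}
\begin{aligned}
  \det M(a+bz)&=N(a)+N(b)Y^3,\\
  \det\pi_\theta(a+bz)&=N(a)+N(b)N(\theta).
\end{aligned}
\end{equation}

The edges of our graphs will be labeled by the following linear polynomials.

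\begin{Definition}
$\cL$ is the set of all $\ell=a+\bar a^{-1}z$ such that
\[
  a\bar a=-\sigma(u)/u\quad\mbox{for some nonzero }u\in V.
\]
We call $u$ the \emph{parameter} of $\ell$. It is unique up to a factor in $\F_q^*$.
\end{Definition}

There are $q+1$ parameters up to such factors.
The map $a\mapsto a\bar a$ takes $E^*$ onto $E_0^*$ with kernel $U$, so the elements with a given parameter form one set $U\ell$.
Thus $|\cL|=(q+1)(q^3+1)$.

\begin{Proposition}\label{basic}
Let $\ell,r\in\cL$.
\begin{enumerate}
\item $\ell^*\ell=z^{-1}+1+z$.
\item $\ell^\sharp\triangleq(z-z^2)\ell^*$ lies in $R$, has degree $2$, and satisfies $\ell^\sharp\ell=\ell\ell^\sharp=\Delta$. In particular, $\ell$ is invertible in $R'$.
\item $(\ell r^{-1})^*=(\ell r^{-1})^{-1}$.
\item $\det M(\ell)=N(\ell(0))(1-Y^3)$, and $\det\pi_\theta(\ell)=N(\ell(0))(1-N(\theta))$.
\end{enumerate}
\end{Proposition}
\begin{IEEEproof}
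We have $\ell^*=\bar a+z^{-1}a^{-1}$, so
\[
  \ell^*\ell=z^{-1}+z+a\bar a+\sigma^{-1}\Big(\frac1{a\bar a}\Big).
\]
The constant term is $-(\sigma(u)+\sigma^{-1}(u))/u$, which equals $1$ because $\Tr u=0$.
This proves 1) and gives $\ell^\sharp\ell=\Delta$.
Then $(\ell\ell^\sharp-\Delta)\ell=0$, and 2) follows.
Item 3) restates $\ell^*\ell=r^*r$.
Item 4) follows from (\ref{dets}) and $N(a\bar a)=-1$.
\end{IEEEproof}

A \emph{word of length $j$} is a product
\begin{equation}\label{word}
  \omega=\ell_1r_1^{-1}\ell_2r_2^{-1}\cdots\ell_jr_j^{-1}\in R',\qquad \ell_i,r_i\in\cL.
\end{equation}
It is \emph{reduced} if $r_i\notin U\ell_i$ for all $i$ and $\ell_{i+1}\notin U_0r_i$ for all $i<j$.
The words form a group that contains $U$, and every word satisfies $\omega^*=\omega^{-1}$.

\section{Main Results}\label{main}
We begin with three lemmas on words.
The first says that the graph is a tree before any congruence is imposed.

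\begin{Lemma}\label{tree}
A reduced word of length $j\geq1$ is not equal to $1$.
\end{Lemma}
\begin{IEEEproof}
Let all polynomials act on $E$ through $\pi_1$.
Then $\Delta$ acts as $0$, and $\ell^*\ell$ acts as $\Tr$.
Dimensions are taken over $F$.
Let $W\subset E$ be the kernel of $\Tr$, which has dimension $2$.

If $\ell$ has parameter $u$, then $\ell v=0$ means $\sigma(v/u)=v/u$.
So $\ker\ell=Fu\subset W$, and $\ell$ has rank $2$.
Since $F\cap E_0=\F_q$,
\begin{equation}\label{kers}
  \ker\ell=\ker r\;\Longrightarrow\;r\in U\ell.
\end{equation}
Put $P_\ell\triangleq\ell(W)$.
It has dimension $1$ and is killed by $\ell^*$, so $P_\ell=\ker\ell^*=(\im\ell)^\perp$.
As $P_\ell\subset\im\ell$, the line $P_\ell$ is isotropic.
We claim that
\begin{equation}\label{ims}
  P_\ell=P_r\;\Longrightarrow\;r\in U_0\ell.
\end{equation}
Indeed, $\ell^*$ and $r^*$ both have the form $b+b'z^{-1}$ with $bb'\neq0$, and a nonzero vector in the kernel determines $b'/b$.
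So $r^*=\bar e\ell^*$, that is, $r=\ell e$, for some $e\in E^*$.
Then
\[
  \bar e\,(z^{-1}+1+z)\,e=z^{-1}+1+z .
\]
This gives $\bar ee=\bar e\sigma(e)=1$. Hence $e$ lies in the central group $U_0$, which proves (\ref{ims}).

Suppose now that the reduced word (\ref{word}) equals $1$.
Then $\ell_1r_1^\sharp\cdots\ell_jr_j^\sharp=\Delta^j$ acts as $0$.
The operator $r_i^\sharp$ is nonzero, because the polynomial has degree $2$, and its products with $r_i$ on both sides act as $0$.
So it has kernel $\im r_i=P_{r_i}^\perp$ and image $\ker r_i$.
By (\ref{kers}), $\ker r_i$ is a line in $W$ other than $\ker\ell_i$.
Therefore $\ell_ir_i^\sharp$ has kernel $P_{r_i}^\perp$ and image $P_{\ell_i}$.

A product of these rank one operators vanishes only if $P_{\ell_{i+1}}\subset P_{r_i}^\perp$ for some $i<j$.
By (\ref{ims}), the isotropic lines $P_{\ell_{i+1}}$ and $P_{r_i}$ are distinct, so they would span a plane contained in its own orthogonal complement.
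That complement has dimension $1$, a contradiction.
\end{IEEEproof}

From now on, $g\geq8$ is even and
\begin{equation}\label{defs}
  s\triangleq g+2\lfloor g/6\rfloor\;\leq\;4g/3.
\end{equation}
Let $\theta$ generate $U$.
Then $N(\theta)=\theta^{q^4+q^2+1}\neq1$, since $q^3+1$ does not divide $q^4+q^2+1$.
Define an integer $d\geq1$ and a polynomial $\varphi$ by
\[
  \varphi\triangleq\begin{cases}
  z^d,& g=4d,\\
  z^d(z^3-N(\theta)),& g=4d+6.
  \end{cases}
\]
In both cases $\varphi R=R\varphi$ and
\begin{equation}\label{half}
  \deg\varphi+d=g/2.
\end{equation}
Let $S\triangleq R/\varphi R$.
In $F[z^3]$, the element $\Delta$ is coprime to $z^{3d}(z^3-N(\theta))$, which is a multiple of $\varphi$.
So $\Delta$ is a unit in the finite ring $S$, and reduction extends to a homomorphism $R'\to S$ with kernel $\varphi R'$.

\begin{Lemma}\label{long}
If a word $\omega\neq1$ of length $j$ maps to $1$ in $S$, then $j\geq g/2$.
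\end{Lemma}
\begin{IEEEproof}
We first clear denominators in (\ref{word}).
The polynomials $p\in R$ of degree at most $j$ form a right vector space over $E$ of dimension $j+1$.
By division with remainder, each $r_iR$ is a right subspace of codimension $1$ in $R$.
Impose in turn the $j$ conditions
\[
  p\in r_jR,\quad \ell_jr_j^{-1}p\in r_{j-1}R,\quad\ldots,\quad \ell_2r_2^{-1}\cdots\ell_jr_j^{-1}p\in r_1R.
\]
Each lowers the dimension by at most $1$.
So some nonzero $p$ of degree at most $j$ has $\omega p\in R$.

Now $(\omega-1)p$ is a nonzero element of $R$ that maps to $0$ in $S$. Hence its degree is at least $\deg\varphi$.
On the other hand, $\omega^{-1}-1\in\varphi R'$ has order at least $d$.
By (\ref{flip}) and $\omega^*=\omega^{-1}$,
\[
  \deg(\omega-1)=-\ord(\omega^{-1}-1)\leq-d.
\]
Thus $\deg\varphi\leq j-d$, and (\ref{half}) finishes the proof.
\end{IEEEproof}

Let $G$ be the group of the images of all words in $S$.
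For $1\leq i\leq d$, let $G_i$ be the normal subgroup of elements congruent to $1$ modulo $z^i$.

\begin{Lemma}\label{size}
$|G_1|\leq q^{s-4}$.
\end{Lemma}
\begin{IEEEproof}
By Proposition \ref{basic}, every word satisfies
\begin{equation}\label{const}
  \det M(\omega)=\det\pi_\theta(\omega)=N(\omega(0)).
\end{equation}
For $1\leq i<d$, an element of $G_i$ comes from a word $\omega\equiv1+bz^i\pmod{z^{i+1}}$, and the coefficient $b$ embeds $G_i/G_{i+1}$ in the additive group of $E$.
If $3$ divides $i$, then
\[
  \det M(\omega)\equiv1+\Tr(b)Y^i\pmod{Y^{i+1}},
\]
so $\Tr b=0$ by (\ref{const}).
Hence $|G_i/G_{i+1}|$ is at most $q^4$ if $3$ divides $i$, and at most $q^6$ otherwise.
Since $\lfloor(d-1)/3\rfloor+\lfloor2d/3\rfloor=d-1$,
\begin{equation}\label{index}
  |G_1/G_d|\leq q^{6(d-1)-2\lfloor(d-1)/3\rfloor}=q^{4d+2\lfloor2d/3\rfloor-4}.
\end{equation}

\emph{Case 1: $g=4d$.}
The group $G_d$ is trivial, and the exponent in (\ref{index}) is $s-4$.

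\emph{Case 2: $g=4d+6$.}
The exponent in (\ref{index}) is $s-12$.
The action $\pi_\theta$ factors through $S$.
It is faithful on $G_d$, because a polynomial divisible by both $z^d$ and $z^3-N(\theta)$ is divisible by $\varphi$.
Words act by unitary maps, and those representing elements of $G_d$ have determinant $1$ by (\ref{const}). So
\[
  |G_d|\leq|SU_3(q)|=q^3(q^2-1)(q^3+1)<q^8,
\]
as required.
\end{IEEEproof}

We now define a Tanner graph $X_{q,g}$.
An element of $\cL$ is determined by its constant term, so we may regard $\cL$, like $U$, as a subset of $S$.
\begin{itemize}
\item The check nodes are the cosets $\omega U$ with $\omega\in G$.
\item The variable nodes are the cosets $fU_0$ with $f\in G\cL$.
\item $\omega U$ and $fU_0$ are adjacent if $\omega^{-1}f\in\cL$.
\end{itemize}
Adjacency is well defined, since $U\cL U_0=\cL$.
The graph can be listed by breadth-first search in time polynomial in $q^g$.

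\begin{Theorem}\label{base}
$X_{q,g}$ is $(q+1,q^3+1)$-regular, has girth at least $g$, and has at most $(q^2+q+1)q^{s-4}$ check nodes.
Moreover, one can label its check nodes by points and its variable nodes by lines of the projective plane over $\F_q$ so that:
\begin{enumerate}
\item each point labels at most $q^{s-4}$ check nodes;
\item the neighbors of a variable node carry each point of its line exactly once;
\item the neighbors of a check node carry each line through its point exactly $q^2-q+1$ times.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
The neighbors of $\omega U$ are the nodes $\omega\ell U_0$ with $\ell\in\cL$, and there are $|\cL|/|U_0|=q^3+1$ of them.
The neighbors of $fU_0$ are the nodes $fr^{-1}U$, one for each of the $q+1$ sets $Ur\subset\cL$.

Take a cycle of length $2j$, written as
\[
  \omega_0U,\;f_1U_0,\;\omega_1U,\;\ldots,\;f_jU_0,\;\omega_jU,\qquad\omega_j=\omega_0.
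\]
Put $\ell_i\triangleq\omega_{i-1}^{-1}f_i$ and $r_i\triangleq\omega_i^{-1}f_i$, which lie in $\cL$.
Consecutive check nodes differ, so $\ell_ir_i^{-1}=\omega_{i-1}^{-1}\omega_i\notin U$.
Consecutive variable nodes differ, so $r_i^{-1}\ell_{i+1}=f_i^{-1}f_{i+1}\notin U_0$.
Hence the word (\ref{word}) is reduced, and its image in $S$ is $\omega_0^{-1}\omega_j=1$.
Lemmas \ref{tree} and \ref{long} give $2j\geq g$.

As the points and lines of the plane, take the $\F_q$-subspaces of $E_0$ of dimensions $1$ and $2$.
By the definition of $\cL$, every $\omega\in G$ satisfies
\[
  \omega(0)\,\overline{\omega(0)}=v/\sigma(v)
\]
for some $v\in E_0^*$, unique up to a factor in $\F_q^*$.
Label $\omega U$ by the point $\F_qv$.
Two check nodes with the same label have representatives with the same constant term, and these lie in one coset of $G_1$.
So Lemma \ref{size} gives 1), and with it the number of check nodes.

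Let $\omega U$ have the label $\F_qv$, and let $\ell$ and $r$ have the parameters $u$ and $u'$.
Then $\omega\ell r^{-1}U$ has the label $\F_q\,vu'/u$.
As $u'$ varies, this runs once through the points of the line $(v/u)V$.
We label $\omega\ell U_0$ by this line, which proves 2).

If $bV=V$ with $b\in E_0^*$, then $V$ is a vector space over $\F_q(b)$, which forces $b\in\F_q$.
So the $q+1$ parameters $u$ give distinct lines $(v/u)V$, and these are all the lines through $\F_qv$.
Each parameter accounts for $|U|/|U_0|=q^2-q+1$ neighbors of $\omega U$, which proves 3).
\end{IEEEproof}

The next two theorems are our key results.
The first fixes the girth and lets $n$ grow. The second fixes both weights and lets the girth grow.

\begin{Theorem}\label{rows}
Let $g\geq8$ be even, and let $s$ be as in (\ref{defs}).
For every prime power $q$ and $2\leq\gamma\leq q+1$, there is an explicit $(\gamma,\,q^3-q^2+q)$-regular binary matrix with girth at least $g$ and at most $\gamma q^{s-3}$ rows.
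Consequently, for all $\gamma\geq2$ and $n\geq(2\gamma)^s$,
\begin{equation}\label{mainbound}
  m(n,\gamma,g)\leq22\,\gamma\,n^{1-3/s}\leq22\,\gamma\,n^{1-9/(4g)}.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Choose a point $o$ of the plane and $\gamma$ lines through it.
Let $\Omega$ be the set of the $\gamma q$ points other than $o$ on these lines.
In $X_{q,g}$, keep the check nodes whose labels lie in $\Omega$ and the variable nodes whose lines miss $o$.
By Theorem \ref{base}, every point occurs as a label, so this subgraph is nonempty.
It has at most $\gamma q^{s-3}$ check nodes and girth at least $g$.

A line missing $o$ meets $\Omega$ in exactly $\gamma$ points, and a point of $\Omega$ lies on exactly $q$ lines missing $o$.
So the subgraph is $(\gamma,\rho)$-regular with $\rho=q(q^2-q+1)$.
Note that $\frac34q^3\leq\rho\leq q^3$. In particular, there are at most $q^s$ variable nodes.

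Given $n\geq(2\gamma)^s$, let $q$ be the power of two with $\frac12n^{1/s}<q\leq n^{1/s}$.
Then $q>\gamma$, and the matrix above has at most $n$ columns.
Place copies of it along a diagonal until there are at least $n$ columns, and delete the surplus columns.
Before the deletion there are at most $2n$ columns, so the number of rows is at most
\[
  \frac{2n\gamma}{\rho}\leq\frac{8n\gamma}{3q^3}\leq\frac{64}{3}\,\gamma\,n^{1-3/s}.
\]
This proves (\ref{mainbound}).
\end{IEEEproof}

\begin{Remark}
We have $9/(4g)>2/(g-2)$ exactly when $g>18$.
So Theorem \ref{rows} improves (\ref{known}) by a power of $n$ for every $\gamma\geq3$ and every even $g\geq20$.
Read the rows as vertices and the columns as edges, and put $h=g/2$.
We obtain $\gamma$-uniform hypergraphs on $m$ vertices that have no Berge cycle shorter than $h$ and have
\[
  \Omega\big(m^{1+3/(s-3)}\big)\geq\Omega\big(m^{1+9/(8h)}\big)
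\]
edges. The probabilistic bound is $m^{1+1/(h-2)+o(1)}$.
\end{Remark}

\begin{Remark}
The unequal degrees of $X_{q,g}$ are essential.
A $(q+1)$-regular bipartite graph of girth $g$ has at least $q^{g/2-1}$ nodes on each side.
Thinning it to column weight $\gamma$ while keeping a constant fraction of the variable nodes gives $n/m=O(q)=O(n^{2/(g-2)})$.
Thus even a regular graph meeting the Moore bound would only match the greedy exponent in this way.
\end{Remark}

\begin{Example}
The table lists the exponent $\beta$ in $m\approx n^{1-\beta}$, for any fixed $\gamma$.
\begin{center}
\begin{tabular}{c|ccc}
$g$ & greedy & Theorem \ref{rows} & Moore bound\\ \hline
$20$ & $1/9$ & $3/26$ & $1/5$\\
$22$ & $1/10$ & $3/28$ & $1/6$\\
$28$ & $1/13$ & $1/12$ & $1/7$\\
$64$ & $1/31$ & $1/28$ & $1/16$\\
$100$ & $1/49$ & $1/44$ & $1/25$
\end{tabular}
\end{center}
\end{Example}

\begin{Theorem}\label{regular}
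Let $q$ be a prime power, $2\leq\gamma\leq q+1$ and $2\leq\rho\leq q^3+1$.
For every even $g\geq8$, there is an explicit $(\gamma,\rho)$-regular binary matrix with girth at least $g$ and
\begin{equation}\label{regbound}
  m\leq2\gamma\,q^{4g/3+1}.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Put $A\triangleq q+1$ and $B\triangleq q^3+1$.
Give each edge $e$ of $X_{q,g}$ two numbers $\alpha(e)\in\mathbb{Z}_A$ and $\beta(e)\in\mathbb{Z}_B$, so that $\alpha$ is bijective around each variable node and $\beta$ is bijective around each check node.
Replace each node $v$ by the nodes $(v,i,j)$ with $i\in\mathbb{Z}_A$ and $j\in\mathbb{Z}_B$.
For an edge $e$ from a check node $c$ to a variable node $v$, join
\[
  (c,i,j)\quad\mbox{to}\quad(v,\;i-\alpha(e),\;j+\beta(e))
\]
for all $i,j$.
The new graph covers $X_{q,g}$, so its girth is at least $g$.

Fix $I\subseteq\mathbb{Z}_A$ of size $\gamma$ and $J\subseteq\mathbb{Z}_B$ of size $\rho$.
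Keep the check nodes $(c,i,j)$ with $i\in I$ and the variable nodes $(v,i,j)$ with $j\in J$.
A kept check node retains the $\rho$ edges with $j+\beta(e)\in J$.
A kept variable node retains the $\gamma$ edges with $i+\alpha(e)\in I$.
By Theorem \ref{base},
\[
  m\leq\gamma(q^3+1)(q^2+q+1)q^{s-4}\leq2\gamma q^{s+1},
\]
and (\ref{regbound}) follows from (\ref{defs}).
\end{IEEEproof}

\begin{Remark}
The bound (\ref{regbound}) is exponentially smaller than (\ref{greedy}) whenever
\begin{equation}\label{win}
  q^{8/3}<(\gamma-1)(\rho-1).
\end{equation}
Suppose that $\gamma\geq3$, $\rho-1\geq(\gamma-1)^2$ and $(\gamma,\rho)\neq(3,10)$.
Then the least admissible $q$ satisfies (\ref{win}).
This is clear if $q=2$.
Otherwise the preceding prime power $q'$ has $\gamma-1>q'$ or $\rho-1>q'^3$, so the right side of (\ref{win}) is at least $\min\{(q'+1)^3,\,2q'^3+2\}$.
This settles $q=4,5,7$.
For $q=3$ it leaves only the value $18$, which comes from the excluded pair.
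For $q'\geq7$ we have $q\leq5q'/4$, by inspection below $25$ and because $(x,6x/5)$ contains a prime for $x\geq25$ \cite{nag}.
Then $q^{8/3}<q'^3$, and (\ref{win}) holds again.
\end{Remark}

\begin{Remark}
Let $\gamma\geq3$ and $k\geq\gamma$, and take $g=4\lceil\log_{\gamma-1}k\rceil+2$.
By Theorem \ref{regular} and Proposition \ref{liuxia}, there is an explicit $(\gamma,\rho)$-regular matrix with
\[
  m\leq2\gamma q^9\,k^{\frac{16}{3}\log_{\gamma-1}q}
\]
whose girth certifies that (\ref{bp}) recovers every $k$-sparse signal.
With (\ref{greedy}), the exponent of $k$ is $2+2\log_{\gamma-1}(\rho-1)$, which is larger under (\ref{win}).
This compares guarantees certified by girth. Expanders recover more, by a different argument \cite{dsv}.
\end{Remark}

\begin{Example}
Let $q=2$, so that $E=\F_{64}$ and $za=a^4z$.
Take $\xi\in\F_8$ with $\xi^3=\xi+1$. Then $V=\{0,\xi,\xi^2,\xi^4\}$ and
\[
  \cL=\{\,a+a^{-8}z\;:\;a^9\in\{\xi^3,\xi^5,\xi^6\}\,\}.
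\]
Reducing these $27$ polynomials modulo $z^4$ gives a $(3,9)$-regular matrix with girth at least $16$ and at most $7\cdot2^{16}$ rows.
As $g$ grows, we obtain $(3,6)$-regular and $(3,9)$-regular matrices with $O(2.52^g)$ rows, where (\ref{greedy}) gives $O(3.17^g)$ and $O(4^g)$.
For a certified sparsity $k$, this is $O(k^{16/3})$ rows in place of $O(k^{6.65})$ and $O(k^8)$.
\end{Example}

\section{Conclusion}\label{concl}
We have studied the question of Liu and Xia on the least number of rows of a binary matrix with given length, column weight and girth.
For every $\gamma\geq3$ and every even $g\geq20$, the greedy exponent is not the true one, and explicit matrices improve on it.
The same construction gives regular LDPC matrices that are exponentially smaller than Gallager's at equal girth.

The exact order of $m(n,\gamma,g)$ remains open.
For large $g$, the exponent of the best compression ratio $n/m$ is now known to lie between $9/(4g)$ and about $4/g$.

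\end{document}
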